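# A short proof of the uniform asymptotic representation in single-index quantile regression for censored data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bücher, El Ghouch and Van Keilegom obtained an asymptotic linear representation for the local-linear estimator of the link function in a single-index quantile model with right-censored responses. Their representation is uniform over $n^{-1/2}$-perturbations of the index vector and of the evaluation point. We give a short proof of it, based on one algebraic identity, one mean and variance calculation, and an elementary contraction inequality, which we also prove. As in the original work, the covariates are bounded, censoring is independent of the response and the covariates, and local regularity conditions are imposed. The bandwidth condition $nh^5=O(1)$ is retained, while $nh^3\to\infty$ is weakened to $nh^2\to\infty$.

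**Keywords and Phrases:** Bahadur representation, conditional quantiles, contraction inequality, convexity, local-linear smoothing, right censoring.

## 1 Introduction

Since Koenker and Bassett (1978), conditional quantiles have been a standard means of describing how the whole distribution of a response varies with covariates. With many covariates, it is convenient to let the quantile depend on one linear combination of them through an unknown link function. For complete data, this single-index model was studied by Wu et al. (2010) and Kong and Xia (2012), among others.

For censored responses, El Ghouch and Van Keilegom (2009) considered local-linear quantile estimation with a weighted check function. Bücher et al. (2014) carried this approach over to the single-index model, and Christou and Akritas (2019) later proposed a non-iterative method and studied its estimator of the index. The main theorem of Bücher et al. (2014) is an asymptotic representation of the link estimator that holds uniformly over $n^{-1/2}$-neighborhoods of the true index. This uniformity allows any $\sqrt n$-consistent estimator of the index to be plugged in. A later version of their paper appeared as Bücher et al. (2021). All our comparisons refer to the 2014 text, which we call BEV.

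The proof in BEV rests on six lemmas and the argmin theorem of Kato (2009). It expands the mean and variance of the criterion at every perturbed index, which involves the law of the response given that index. Uniformity is then obtained from an $n^{-5/6}$-net and Rosenthal's inequality.

In this paper we center each observation at its true conditional quantile, which depends on neither the perturbation nor the fitted line. The criterion then splits into two parts.

- The nonlinear part involves only the roughly $\sqrt{nh}$ observations that lie within $O\{(nh)^{-1/2}\}$ of the quantile curve, and it is divided by $\sqrt{nh}$. A termwise bound therefore removes the perturbation. What remains is approximated by a weighted least squares distance between a line and a parabola, which yields the Hessian and the bias at once.
- The linear part is exactly centered for every perturbation, and the perturbation enters only through the argument of a Lipschitz function. A contraction inequality shows that its effect is $O_P\{(nh^2)^{-1/2}\}$.

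Thus no expansion at a perturbed index is needed, and neither is a covering of the perturbations or a moment inequality beyond order two.

The individual tools are classical. The splitting is a weighted form of the identity of Knight (1998). The passage from a convex criterion to its minimizer is that of Pollard (1991) and Hjort and Pollard (1993); convexity was applied to local-linear quantile estimators by Fan et al. (1994). The contraction inequality is a version of Ledoux and Talagrand (1991, Theorem 4.12), and its proof follows the argument in Meir and Zhang (2003) and Shalev-Shwartz and Ben-David (2014, Lemma 26.9). Our contribution is to arrange these tools so that the uniformity becomes easy.

Section 2 recalls the model and the estimator, and Section 3 states the results. They are proved in Appendix A, with the help of two short lemmas proved in Appendix B.

## 2 Model and estimation

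Let $Y$ be a response and $X$ a covariate in $\mathbb R^d$. For a fixed $\tau\in(0,1)$, the $\tau$th conditional quantile of $Y$ given $X$ is assumed to be $m(T)$, where $T=X^\top\beta_0$. A censoring variable $C$, with distribution function $F_C$, is independent of $(X,Y)$. The data are $n$ independent copies $(X_i,Z_i,\Delta_i)$ of $(X,Z,\Delta)$, where $Z=\min(Y,C)$ and $\Delta=\mathbb 1(Y\le C)$. We write $T_i=X_i^\top\beta_0$.

Let $\hat F_C$ be a possibly defective distribution function that estimates $F_C$ and satisfies $\hat F_C(Z_i-)<1$ for all $i$. Put

$$Q_i=\frac{\Delta_i}{1-F_C(Z_i-)},\qquad \hat Q_i=\frac{\Delta_i}{1-\hat F_C(Z_i-)}.$$

Since $\Pr(C\ge Y\mid X,Y)=1-F_C(Y-)$, we have

$$\mathbb E[Q_i\,\psi(X_i,Z_i)\mid X_i]=\mathbb E[\psi(X_i,Y_i)\mid X_i] \tag{2.1}$$

for every bounded measurable $\psi(x,y)$ that vanishes when $F_C(y-)=1$.

Given a kernel $K$, a bandwidth $h=h(n)$, and $(u,\beta)\in\mathbb R\times\mathbb R^d$, the estimator $(\hat m(u,\beta),\hat m'(u,\beta))$ of BEV is a minimizer over $(a,b)\in\mathbb R^2$ of

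$$\sum_{i=1}^n\{Z_i-a-b(X_i^\top\beta-u)\}\Big[\tau-\hat Q_i\mathbb 1\{Z_i<a+b(X_i^\top\beta-u)\}\Big]K\Big(\frac{X_i^\top\beta-u}{h}\Big). \tag{2.2}$$

## 3 Asymptotic results

We fix $v\in\mathbb R$ and work under the following conditions.

**(B1)** $K$ is a Lipschitz continuous probability density with compact support.

**(B2)** $m$ is twice differentiable at $v$.

**(B3)** $X$ is bounded, and $T$ has a density $f_T$ that is continuous and positive at $v$.

**(B4)** $Y$ has a conditional density $f_{Y|T}(y\mid t)$ given $T=t$ that is continuous and positive at $(y,t)=(m(v),v)$.

**(B5)** The distribution function $F_Z$ of $Z$ satisfies $F_Z\{m(v)\}<1$.

**(B6)** For some $t_0>m(v)$ with $F_Z(t_0)<1$,
$$\sup_{t\le t_0}|\hat F_C(t-)-F_C(t-)|=o_P\{(nh)^{-1/2}\}.$$

Conditions (B1)–(B5) follow from conditions (A1)–(A5) of BEV, together with the positivity of the two densities, which their statement presupposes by inverting the matrix $V$ below.

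Condition (B6) makes their requirement on $\hat F_C$ explicit. They use the rate $O_P(\sqrt{\log n/n})$, quoted from Lo and Singh (1986), and this implies (B6) because $h\log n\to0$ when $nh^5=O(1)$. In particular, (B6) is automatic for the Kaplan–Meier estimator based on $(Z_i,1-\Delta_i)$. Indeed, $Y$ is continuously distributed by (B4), and in that case the uniform error of this estimator on $(-\infty,t_0]$ is $O_P(n^{-1/2})$ whenever $F_Z(t_0)<1$ (van der Vaart and Wellner, 1996, Section 3.9). A suitable $t_0$ exists by (B5) and right continuity.

Let $p(w)=(1,w)^\top$, $\bar K_j=\int w^jK(w)\,dw$, and

$$\bar K=\int pp^\top K,\qquad \bar K'=\int pp^\top K^2,\qquad f_0=f_{Y|T}\{m(v)\mid v\}f_T(v),\qquad V=f_0\bar K.$$

The matrix $V$ is positive definite, since $K$ is a density and $f_0>0$. Define

$$\mathbb M_n(u,\beta)=\sqrt{nh}\left\{\begin{pmatrix}\hat m(u,\beta)-m(v)\\ h\{\hat m'(u,\beta)-m'(v)\}\end{pmatrix}-\frac{h^2}{2}\bar K^{-1}\begin{pmatrix}\bar K_2\\ \bar K_3\end{pmatrix}m''(v)\right\},$$

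$$W_n=\frac1{\sqrt{nh}}\sum_{i=1}^n\big[\tau-Q_i\mathbb 1\{Z_i<m(T_i)\}\big]\,p\Big(\frac{T_i-v}{h}\Big)K\Big(\frac{T_i-v}{h}\Big).$$

Finally, let $\beta_n^\gamma=\beta_0+\gamma/\sqrt n$ and $v_n^\kappa=v+\kappa/\sqrt n$. The following result contains Theorem 3.1 of BEV.

**Theorem 3.1.** *In the model of Section 2, assume (B1)–(B6), $nh^2\to\infty$ and $nh^5=O(1)$. Let $M>0$. With probability tending to one, (2.2) has a minimizer at $(u,\beta)=(v_n^\kappa,\beta_n^\gamma)$ for all $\|\gamma\|\le M$ and $|\kappa|\le M$. For any choice of minimizers,*

$$\sup_{\|\gamma\|\le M,\ |\kappa|\le M}\big\|\mathbb M_n(v_n^\kappa,\beta_n^\gamma)-V^{-1}W_n\big\|=o_P(1).$$

If the choice is not measurable, the statement is understood in outer probability.

The limiting variance involves the function

$$\Phi(t)=\mathbb E\left[\frac{\mathbb 1\{Y<m(t)\}}{1-F_C(Y-)}\,\middle|\,T=t\right].$$

Its continuity at $v$ is also used in the proof of Corollary 3.2 in BEV, and we list it as a hypothesis.

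**Corollary 3.2.** *In addition to the assumptions of Theorem 3.1, suppose that $\Phi$ is continuous at $v$ and that $\sqrt n(\hat\beta_n-\beta_0)=O_P(1)$. Let $x\in\mathbb R^d$ satisfy $x^\top\beta_0=v$. Then both $\mathbb M_n(v,\hat\beta_n)$ and $\mathbb M_n(x^\top\hat\beta_n,\hat\beta_n)$ converge in distribution to*

$$\mathcal N_2\big(0,\sigma^2(v)\bar K^{-1}\bar K'\bar K^{-1}\big),\qquad \sigma^2(v)=\frac{\Phi(v)-\tau^2}{f_{Y|T}^2\{m(v)\mid v\}f_T(v)}.$$

## Appendix A: Proofs of the main results

Throughout, $n$ is sufficiently large. We write

$$s=\sqrt{nh},\qquad w_i=\frac{T_i-v}{h},\qquad e_i=s\{Z_i-m(T_i)\},\qquad \xi_i=\tau-Q_i\mathbb 1(e_i<0).$$

Note that $h\to0$ and $s\to\infty$. Choose $L$ such that $K$ vanishes outside $[-L+1,L-1]$, and let $I=\{i:|w_i|\le L\}$. By (B3), $\mathbb E|I|=O(s^2)$.

Since $m$ is continuous at $v$ and $m(v)<t_0$, for every fixed $A\ge0$,

$$i\in I,\ e_i\le A\quad\Longrightarrow\quad Z_i\le t_0\quad\Longrightarrow\quad Q_i\le B:=\frac1{1-F_C(t_0)}. \tag{A.1}$$

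Here $B<\infty$ because $F_C\le F_Z$. By (B4), $\Pr\{Y=m(T)\}=0$, so the model gives $\Pr\{Y<m(T)\mid X\}=\tau$ almost surely. Together with (2.1) and (A.1), this shows that

$$\text{given }X_1,\dots,X_n,\text{ the }\xi_i,\ i\in I,\text{ are independent, centered and bounded by }B. \tag{A.2}$$

In particular, $\mathbb E\|W_n\|^2=O(s^{-2}\,\mathbb E|I|)=O(1)$.

**Proof of Theorem 3.1.** Let $\lambda=(\gamma^\top,\kappa)^\top$ range over the ball $\Lambda=\{\|\lambda\|\le2M\}$, which contains the set in the theorem. The argument of the kernel in (2.2) is

$$w_i^\lambda=\frac{X_i^\top\beta_n^\gamma-v_n^\kappa}{h}=w_i+\eta_i^\top\lambda,\qquad \eta_i=\frac{(X_i^\top,-1)^\top}{\sqrt n\,h}.$$

As $X$ is bounded, $\|\eta_i\|\le\delta_n$ for a nonrandom $\delta_n=O\{(\sqrt n\,h)^{-1}\}=o(1)$. Hence only indices $i\in I$ contribute to (2.2).

*Step 1: splitting the criterion.* Parametrize $(a,hb)=(m(v),hm'(v))+\Theta^\top/s$, with $\Theta\in\mathbb R^2$. The $i$th residual in (2.2) is then $(e_i-t_i)/s$, where

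$$t_i=\Theta^\top p(w_i^\lambda)+s\{m(v)+hm'(v)w_i^\lambda-m(v+hw_i)\}.$$

For all real $e,t,q$, distinguishing the cases $e\ge0$ and $e<0$ gives

$$(e-t)\{\tau-q\mathbb 1(e<t)\}=(e-t)\{\tau-q\mathbb 1(e<0)\}+qR(e,t),$$

where $R(e,t)=(t-e)_+\mathbb 1(e\ge0)+(e-t)_+\mathbb 1(e<0)$. The function $R$ is convex and $1$-Lipschitz in $t$, and

$$0\le R(e,t)\le|t|\,\mathbb 1(|e|\le|t|),\qquad \int R(e,t)\,de=\frac{t^2}2. \tag{A.3}$$

Up to an additive term that is free of $\Theta$, the criterion (2.2) therefore equals

$$\hat L_n(\Theta,\lambda)=\frac1s\sum_{i\in I}K(w_i^\lambda)\Big[-\Theta^\top p(w_i^\lambda)\{\tau-\hat Q_i\mathbb 1(e_i<0)\}+\hat Q_iR(e_i,t_i)\Big].$$

This is a convex function of $\Theta$, since $t_i$ is affine in $\Theta$ and the weights are nonnegative.

Fix $r>1$. In Steps 1–3, "uniformly" refers to $\|\Theta\|\le r$, $\lambda\in\Lambda$ and $i\in I$. Put

$$c_n=sh^2m''(v)/2,\qquad \pi_n(w,\Theta)=\Theta^\top p(w)-c_nw^2.$$

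We have $sh^2=O(1)$ and $sh\delta_n=O(\sqrt h)$. Taylor's formula for $m$ at $v$ thus gives

$$t_i-\pi_n(w_i,\Theta)=O(\delta_n)+O(sh\delta_n)+o(sh^2)=o(1) \tag{A.4}$$

uniformly, with nonrandom bounds. In particular, there is a constant $A$ that bounds $|t_i|$ uniformly and also bounds $|\pi_n(w,\Theta)|$ for $|w|\le L$ and $\|\Theta\|\le r$.

By (A.3), the coefficient of $\hat Q_i$ in $s\hat L_n$ is uniformly bounded and vanishes unless $e_i\le A$. By (A.1) and (B6), replacing each $\hat Q_i$ by $Q_i$ therefore changes $\hat L_n$ by at most a constant times

$$\frac{|I|}{s}\max_{i:\,Z_i\le t_0}|\hat Q_i-Q_i|=O_P(s)\,o_P(1/s)=o_P(1).$$

Hence, uniformly,

$$\hat L_n(\Theta,\lambda)=-\Theta^\top W_n(\lambda)+N_n(\Theta,\lambda)+o_P(1), \tag{A.5}$$

where

$$W_n(\lambda)=\frac1s\sum_{i\in I}\xi_i\,p(w_i^\lambda)K(w_i^\lambda),\qquad N_n(\Theta,\lambda)=\frac1s\sum_{i\in I}Q_iK(w_i^\lambda)R(e_i,t_i).$$

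Note that $W_n(0)=W_n$.

*Step 2: the linear part.* By (B1), each coordinate $g$ of the function $pK$ is Lipschitz on $\mathbb R$. Condition on $X_1,\dots,X_n$. In view of (A.2), Lemma B.2 applies with $\phi_i(y)=g(w_i+y)-g(w_i)$, $i\in I$. Taking expectations gives

$$\mathbb E\sup_{\lambda\in\Lambda}\|W_n(\lambda)-W_n\|\le\text{const}\cdot\frac{\delta_n}{s}\,\mathbb E|I|^{1/2}=O(\delta_n)=o(1). \tag{A.6}$$

*Step 3: the nonlinear part.* Lemma B.1 shows that

$$S_n:=\frac1s\sum_{i\in I}Q_i\mathbb 1(|e_i|\le A)=O_P(1).$$

Define

$$N_n^0(\Theta)=\frac1s\sum_{i\in I}Q_iK(w_i)R\{e_i,\pi_n(w_i,\Theta)\}.$$

Only terms with $|e_i|\le A$ occur in $N_n$ and $N_n^0$. By (A.4) and the Lipschitz continuity of $K$ and $R(e,\cdot)$, corresponding terms differ by at most $o(1)\,Q_i/s$. So $|N_n(\Theta,\lambda)-N_n^0(\Theta)|\le o(1)\,S_n=o_P(1)$ uniformly.

For each fixed $\Theta$, Lemma B.1 and (A.3) give

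$$N_n^0(\Theta)=J_n(\Theta)+o_P(1),\qquad J_n(\Theta)=\frac{f_0}{2}\int\{\Theta^\top p(w)-c_nw^2\}^2K(w)\,dw.$$

On the disc $\|\Theta\|\le r$, the difference $N_n^0-J_n$ is Lipschitz with constant $O(S_n+1)=O_P(1)$. Its convergence to zero on every fixed finite set thus extends to the whole disc. Consequently, uniformly,

$$N_n(\Theta,\lambda)=J_n(\Theta)+o_P(1). \tag{A.7}$$

*Step 4: the minimizers.* Let $G_n(\Theta)=-\Theta^\top W_n+J_n(\Theta)$. By (A.5)–(A.7), for every $r>1$,

$$D_n(r):=\sup_{\|\Theta\|\le r,\ \lambda\in\Lambda}|\hat L_n(\Theta,\lambda)-G_n(\Theta)|=o_P(1).$$

Completing the square gives $G_n(\Theta)=G_n(\Theta_n)+\frac12(\Theta-\Theta_n)^\top V(\Theta-\Theta_n)$, where

$$\Theta_n=V^{-1}W_n+c_n\bar K^{-1}\begin{pmatrix}\bar K_2\\ \bar K_3\end{pmatrix}=O_P(1).$$

Let $\nu>0$ be the smallest eigenvalue of $V$ and let $0<\varepsilon<1$. Consider the event

$$\|\Theta_n\|\le r-1,\qquad D_n(r)<\nu\varepsilon^2/4.$$

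On this event, for every $\lambda\in\Lambda$, the function $\hat L_n(\cdot,\lambda)$ is strictly larger on the circle $\|\Theta-\Theta_n\|=\varepsilon$ than at $\Theta_n$. By convexity, it is then strictly larger everywhere outside the circle as well. So it attains its minimum, and every minimizer $\hat\Theta(\lambda)$ lies within $\varepsilon$ of $\Theta_n$.

The probability of the event becomes arbitrarily close to one if we take first $r$ and then $n$ large. Since

$$\hat\Theta(\lambda)-\Theta_n=\mathbb M_n(v_n^\kappa,\beta_n^\gamma)-V^{-1}W_n,$$

the theorem follows. $\square$

**Proof of Corollary 3.2.** Let $\hat\gamma=\sqrt n(\hat\beta_n-\beta_0)$. The two statistics correspond to $(\gamma,\kappa)=(\hat\gamma,0)$ and $(\gamma,\kappa)=(\hat\gamma,x^\top\hat\gamma)$. Both pairs are $O_P(1)$, so by Theorem 3.1 both statistics equal $V^{-1}W_n+o_P(1)$.

By (A.2), $W_n$ is a sum of $n$ independent, identically distributed, centered vectors, each of norm $O(1/s)$. Moreover, (2.1) gives $\mathbb E[\xi_i^2\mid T_i]=\Phi(T_i)-\tau^2$ on $\{|w_i|\le L\}$. Hence

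$$\operatorname{Var}(W_n)=\int\{\Phi(v+hw)-\tau^2\}f_T(v+hw)\,p(w)p(w)^\top K^2(w)\,dw\ \longrightarrow\ \{\Phi(v)-\tau^2\}f_T(v)\bar K'.$$

The Lindeberg central limit theorem completes the proof. $\square$

## Appendix B: Auxiliary results for the proof of Theorem 3.1

**Lemma B.1.** *Assume the conditions of Theorem 3.1 and fix $A>0$. Let $\psi_n:\mathbb R^2\to[0,\infty)$ be nonrandom, uniformly bounded, measurable functions that vanish outside $[-L,L]\times[-A,A]$. Then*

$$\frac1s\sum_{i=1}^nQ_i\psi_n(w_i,e_i)=f_0\iint\psi_n(w,e)\,dw\,de+o_P(1).$$

*Proof.* Let $f(t,y)=f_{Y|T}(y\mid t)f_T(t)$ be the joint density of $(T,Y)$. Apply (2.1), which is allowed by (A.1), and substitute $t=v+hw$ and $y=m(t)+e/s$. The Jacobian is $h/s$, and $(n/s)(h/s)=1$. So the left-hand side has mean

$$\iint\psi_n(w,e)\,f\{v+hw,\ m(v+hw)+e/s\}\,dw\,de=f_0\iint\psi_n+o(1),$$

by the continuity of $f$ at $(v,m(v))$ and of $m$ at $v$. By (A.1), each of the independent terms $Q_i\psi_n(w_i,e_i)/s$ lies between $0$ and $B\|\psi_n\|_\infty/s$. The variance of their sum is therefore at most $B\|\psi_n\|_\infty/s$ times its mean, which tends to zero. $\square$

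**Lemma B.2.** *Let $\xi_1,\dots,\xi_N$ be independent centered random variables with $|\xi_i|\le B$. Let $\eta_1,\dots,\eta_N\in\mathbb R^k$, and let $\phi_i:\mathbb R\to\mathbb R$ be $\ell$-Lipschitz functions with $\phi_i(0)=0$. Then, for $\rho>0$,*

$$\mathbb E\sup_{\|\lambda\|\le\rho}\Big|\sum_{i=1}^N\xi_i\phi_i(\eta_i^\top\lambda)\Big|\le2B\ell\rho\Big(\sum_{i=1}^N\|\eta_i\|^2\Big)^{1/2}.$$

*Proof.* By scaling we may take $B=\ell=1$. All suprema below are over the ball of radius $\rho$. Let $\sigma_1,\dots,\sigma_N$ be independent symmetric random signs, independent of the $\xi_i$.

For a bounded function $H$ on the ball, the function $\Psi(y)=\sup_\lambda\{H(\lambda)+y\,\phi_i(\eta_i^\top\lambda)\}$ is convex. It thus lies below its chord on $[-1,1]$. Since $\mathbb E\xi_i=0$, we obtain

$$\begin{aligned}
2\,\mathbb E\Psi(\xi_i)\le\Psi(1)+\Psi(-1)&=\sup_{\lambda,\mu}\{H(\lambda)+H(\mu)+\phi_i(\eta_i^\top\lambda)-\phi_i(\eta_i^\top\mu)\}\\
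&\le\sup_{\lambda,\mu}\{H(\lambda)+H(\mu)+|\eta_i^\top(\lambda-\mu)|\}\\
&=2\,\mathbb E\sup_\lambda\{H(\lambda)+\sigma_i\eta_i^\top\lambda\}.
\end{aligned}$$

The last equality holds because the symmetry in $\lambda$ and $\mu$ allows the absolute value to be dropped.

Apply this for $i=1,\dots,N$ in turn, conditioning on all other variables and taking $H$ to be the sum of the other terms. The result is

$$\mathbb E\sup_\lambda\sum_i\xi_i\phi_i(\eta_i^\top\lambda)\le\mathbb E\sup_\lambda\sum_i\sigma_i\eta_i^\top\lambda=\rho\,\mathbb E\Big\|\sum_i\sigma_i\eta_i\Big\|\le\rho\Big(\sum_i\|\eta_i\|^2\Big)^{1/2}.$$

The same bound holds with $-\phi_i$ in place of $\phi_i$. Both one-sided suprema are nonnegative, as is seen by taking $\lambda=0$, so their sum dominates the supremum of the absolute value. $\square$
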